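# The Sample Complexity of Graphical Models with Information Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study directed graphical models for binary classification whose hidden variables have arbitrary finite alphabets and arbitrary conditional distributions. The only constraint is a budget on the mutual information between each hidden variable and its parents. We prove a generalization bound that holds simultaneously for all models on a given graph. It involves their empirical mutual information and no hidden alphabet size.

We then determine the logarithm of the sample complexity, up to a universal constant factor, for every acyclic graph, all budgets of at least two bits, and every accuracy $\varepsilon\le1/32$. The lower bound requires the features to have at least $4s^2$ values, where $s$ is the number of non-feature nodes. The answer is a fractional cut parameter of the graph. For constant budgets and accuracy, and such feature alphabets of polynomial size, every binary tree on $d$ features has sample complexity $\exp\Theta(\sqrt{d\log d})$.

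In the same regime, the shape of the tree matters when the features are independent. A chain still needs $\exp\Omega(\sqrt d)$ examples, whereas the sample complexity $N$ of a balanced tree satisfies $\log_2\log_2N=\sqrt{2\log_2d}+O(\log\log d)$. Thus mutual information does control generalization by itself, but on no binary tree does it give polynomial sample complexity.

**Keywords:** graphical models, hierarchical clustering, information bottleneck, generalization bounds, sample complexity, fractional cuts

## 1. Introduction

A common explanation for the success of hierarchical models is that each level passes on only a little information. It is natural to ask how much of an explanation this is. Consider an organization in which every office reports to the one above it, and reports average two bits a day. The organization seems incapable of elaborate decisions. But an office that is silent on ninety-nine days out of a hundred may send nearly two hundred bits on the remaining day. If there are many offices, then on every day one of them may be doing so. What the organization can compute depends on its chart as well as on the length of its reports.

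Seldin and Tishby (2010) gave a PAC-Bayesian analysis of co-clustering and of tree-shaped graphical models. They proposed trees as a remedy for the curse of dimensionality, and concluded that generalization is governed by a trade-off between data fit and the information sent up the tree. Their experiments with matrices suggest that an information penalty regularizes even when the number of clusters does not. Their bounds, however, still contain the numbers of clusters, and they leave general graphs to future work. The information bottleneck account of deep learning makes a related proposal for deep networks (Tishby and Zaslavsky, 2015; Shwartz-Ziv and Tishby, 2017).

We ask what mutual information guarantees when it is the only restriction on the hidden variables and all of them are learned. Section 2 defines the problem and a graph parameter, the *information width*. In Section 3 we derive a generalization bound in terms of empirical information. We then show that, for large feature alphabets, the width determines the logarithm of the sample complexity of every architecture. In Section 4 we consider trees with independent features. Offices can then no longer coordinate their long reports, and a different rate appears.

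The table summarizes the consequences for $d$ features and $s$ non-feature nodes, called units. It assumes a constant budget of at least two bits per hidden unit, constant accuracy $\varepsilon\le1/32$, and between $4s^2$ and $s^{O(1)}$ values per feature. Throughout, $\log$ is to base 2.

| Architecture | Features | $\log$ of the sample complexity |
|---|---|---|
| Flat co-clustering | arbitrary | $\Theta(d)$ |
| Worst graph with two inputs per unit | arbitrary | $\Theta(s/\log s)$ |
| Every binary tree | arbitrary | $\Theta(\sqrt{d\log d})$ |
| Chain | independent | between $\Omega(\sqrt d)$ and $O(\sqrt{d\log d})$ |
| Balanced binary tree | independent | $2^{\sqrt{2\log d}+O(\log\log d)}$ |

All results concern the number of examples, and we make no claim about running time. The lower bounds apply to every learning algorithm, even with noiseless labels and a known feature distribution. Related work is discussed in Section 5.

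## 2. Graphical Models with Information Budgets

This section defines the learning problem and the width, and presents two auxiliary results.

### 2.1 Randomized Predictors

An *architecture* is a directed acyclic graph with $d$ *features*, which have no inputs, and $s$ *units*. One unit is the *output* and the others are *hidden*. Every node has a directed path to the output. Each feature takes one of $n\ge2$ values, and we write $b=\log n$.

In the *flat* architecture each feature feeds its own hidden unit, and the output reads these $d$ units. In a *binary tree* these $d$ units are instead the leaves of a tree of two-input units, whose root is the output.

A *model* $Q$ assigns a finite alphabet to each hidden unit and the alphabet $\{0,1\}$ to the output. It also gives each unit $v$ a conditional distribution $q_v(c\mid c_{\mathrm{pa}(v)})$ of its value $C_v$ given its inputs. The units use independent randomness.

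For a distribution $p$ of features $X$ and a binary label $Y$, let $L(Q)$ be the probability that the output differs from $Y$, and let
$$I_v(Q)=I(C_{\mathrm{pa}(v)};C_v).$$
We write $\hat L(Q)$ and $\hat I_v(Q)$ for the same quantities under the empirical distribution of a sample. In a deterministic model, $I_v$ is the entropy of $C_v$.

Given budgets $B=(B_v)$, the *sample complexity* $N(\varepsilon)$ is the least number of i.i.d. examples from which some learner, for every $p$, attains expected error at most
$$\inf\{L(Q):\ I_v(Q)\le B_v\text{ for every hidden }v\}+\varepsilon .$$

*Remark:* Seldin and Tishby (2010) compute information under uniform inputs and multiply it by the size of the input alphabet. Without that factor, padding an alphabet with unused symbols would make the information arbitrarily small. We therefore compute it under the data distribution.

### 2.2 Information Width

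Give each hidden unit a length $w_v\ge0$. The length of a directed path is the sum of the lengths of its interior nodes. A feature is *near* a unit if some path from the feature to the unit has length less than 1. We call $w$ *$k$-admissible* if every unit has at most $k$ near features. For positive prices $a=(a_v)$ define
$$\sigma_k(a)=\min_{w\ k\text{-admissible}}\sum_v a_vw_v,\qquad W(a)=\min_{1\le k\le d}\big(kb+\sigma_k(a)\big),$$
with $\sigma_k=\infty$ if no $w$ is admissible. We call $W(a)$ the *information width*.

If lengths were restricted to 0 and 1, then $\sigma_k$ would be the price of cutting units until no unit sees more than $k$ features. Note that $b\le W(a)\le db$, and that $W(ta)\le tW(a)$ for $t\ge1$.

### 2.3 From Information to Code Lengths

The following lemma applies the strong functional representation lemma of Li and El Gamal (2018) at each unit. We include the short proof.

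**Lemma 1** *Let $Q$ be a model and $\mu$ a distribution of the features, and compute $I_v$ under $\mu$. There is a random deterministic model $h$ on the same architecture, with positive integer hidden values $K_v(x)$, such that:*

1. *for every $x$, the output $h(x)$ has the same law as the output of $Q$ at $x$;*
2. *the code lengths $\lambda_v=1+2\log K_v$ satisfy $\mathbb E_h\mathbb E_{x\sim\mu}\lambda_v(x)\le2I_v+3$.*

**Proof** Draw independent standard exponential variables $E_{v,c}$. On input $u$, let unit $v$ return the symbol $c$ that minimizes $E_{v,c}/q_v(c\mid u)$. This symbol has law $q_v(\cdot\mid u)$, so the first claim follows by induction in topological order.

Let $\bar q_v$ be the law of $C_v$ under $\mu$. Rename each hidden symbol by its rank in increasing order of $E_{v,c}/\bar q_v(c)$, placing symbols with $\bar q_v(c)=0$ last.

Fix an input $u$ of positive probability. Condition on the winner $c$ and on the minimum value $t$, which is standard exponential and independent of the winner. Put $r=q_v(c\mid u)/\bar q_v(c)$. For $c'\ne c$, the variable $E_{v,c'}$ is $q_v(c'\mid u)t$ plus a fresh exponential. The symbol $c'$ precedes $c$ only if $E_{v,c'}<\bar q_v(c')rt$, which has probability at most $\bar q_v(c')rt$. Summing over $c'$ and averaging over $t$ gives
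$$\mathbb E[K_v\mid u,c]\le1+r. \tag{1}$$
Since $\mathbb E[1/r]\le1$, Jensen's inequality gives
$$\mathbb E\log(1+r)=I_v+\mathbb E\log(1+1/r)\le I_v+1. \tag{2}$$
Hence $\mathbb E\log K_v\le I_v+1$. ∎

### 2.4 A Lower Bound for Unseen Values

All our lower bounds end with the following standard argument.

**Lemma 2** *Fix a feature distribution and a statistic $T(X)$. Suppose that $T$ is non-blank with probability at least $\alpha$ and takes each non-blank value with probability at most $\beta$. Let $Y=f(T)$ when $T$ is non-blank, and $Y=0$ otherwise. For every learner with $N$ examples there is a Boolean function $f$ on which its expected error is at least $\alpha(1-N\beta)/2$.*

**Proof** Choose $f$ uniformly. A given non-blank value occurs in the sample with probability at most $N\beta$. If it does not occur, its label is a fair bit independent of the sample. ∎

## 3. Analysis of General Graphical Models

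We first state the generalization bound, and then the result that shows how far such bounds can go.

**Theorem 3** *Fix an architecture and integers $1\le k\le d$ and $\tau\ge1$, and put $M=sn^k2^\tau$. For any $p$, with probability at least $1-\delta$ over a sample of size $N$, all models $Q$ simultaneously satisfy*
$$L(Q)\le\hat L(Q)+\frac{6\,\sigma_k\big(\hat I(Q)+1\big)}{\tau}+\sqrt{\frac{2sM\ln M+\ln(1/\delta)}{2N}}. \tag{3}$$
*Here $\hat I(Q)+1$ is the vector with entries $\hat I_v(Q)+1$.*

**Theorem 4** *There are universal constants $c,C>0$ such that, for every architecture, all budgets $B_v\ge2$ and all $0<\varepsilon\le1/32$,*
$$\log N(\varepsilon)\le C\big(W(B/\varepsilon)+\log(s/\varepsilon)\big).$$
*If in addition $n\ge4s^2$, then*
$$\log N(\varepsilon)\ge c\big(W(B/\varepsilon)+\log(s/\varepsilon)\big).$$

**Corollary 5** *Fix a common budget $B\ge2$ and an accuracy $\varepsilon\le1/32$, and let $4s^2\le n\le s^{O(1)}$. Then $\log N(\varepsilon)$ is $\Theta(d)$ for the flat architecture and $\Theta(\sqrt{d\log d})$ for every binary tree. Its maximum over architectures with at most $s$ units, each with at most two inputs, is $\Theta(s/\log s)$.*

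The corollary is proved in Appendix A.

*Remarks:*

1. The right-hand side of (3) is determined by the sample and the model. The alphabets and all conditional distributions may be chosen after seeing the sample.
2. The two theorems do not restrict the depth, or the number of inputs or readers of a unit.
3. The width can be approximated within a constant factor in polynomial time, as explained in Section 3.2.

*Discussion:* The lengths $w_v$ say how the information terms of different units should be weighted. The weights depend on the sample size, because a larger sample permits a larger $k$ and hence fewer cuts.

For example, take a binary tree with $\hat I_v\le B$ and $N\ge n^8$, and choose $n^k$ and $2^\tau$ to be about $N^{1/4}$. By Appendix A, the middle term of (3) is then $O((B+1)d\log n/\log^2N)$. One factor of $\log N$ comes from compressing the messages, and the other from the fact that only a few of them need to be compressed.

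### 3.1 A Finite Hypothesis Space

Both upper bounds use one finite class of predictors that may abstain. We write $\bot$ for abstention and count it as an error.

**Lemma 6** *Let $k,\tau,M$ be as in Theorem 3, and suppose that $k$-admissible lengths exist. There is a class $\mathcal G$ of functions with values in $\{0,1,\bot\}$, with $\ln|\mathcal G|\le2sM\ln M$, that has the following property. For every $Q$ and $\mu$, the model $h$ of Lemma 1 can be assigned a function $g\in\mathcal G$ so that $g(x)\in\{h(x),\bot\}$ for all $x$, and*
$$\mathbb E_h\,\mu\{x:g(x)=\bot\}\le6\sigma_k(I+1)/\tau .$$

**Proof** *Step 1: rounding the lengths.* Take lengths $w^*$ that attain $\sigma_k(I+1)$. We may assume $w_v^*\le1$. Put $w_v=\lfloor2sw_v^*\rfloor/s$. A path of $w^*$-length at least 1 has $w$-length at least $2-(s-1)/s\ge1$, so $w$ is $k$-admissible. Also $w\le2w^*$, and there are at most $(2s+1)^s$ possible vectors $w$.

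Order the units topologically, with the output last, and put
$$S_v=\Big\{x:\sum_{u\text{ before }v}w_u\lambda_u(x)\le\tau\Big\}.$$
These sets decrease along the order. By Lemma 1 and Markov's inequality, the complement of $S_{\rm out}$ has expected $\mu$-measure at most $6\sigma_k(I+1)/\tau$.

*Step 2: on $S_v$, the inputs of $v$ take at most $M$ joint values.* This step applies to every deterministic model with positive integer hidden values.

For an ancestor $u$ of $v$, let $\Delta(u)$ be the least length of a path from $u$ to $v$. For $t\in[0,1)$, let $A_t$ be the set of ancestor units with $\Delta(u)+w_u\le t$. Let $\partial_t$ be the set of inputs of $A_t\cup\{v\}$ that lie outside $A_t$. The values on $\partial_t$ determine the values on $A_t$, and hence the inputs of $v$.

Every $u\in\partial_t$ has $\Delta(u)\le t$. Thus the features in $\partial_t$ are near $v$, and there are at most $k$ of them. A unit $u$ belongs to $\partial_t$ only when $\Delta(u)\le t<\Delta(u)+w_u$. Hence for $x\in S_v$,
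$$\int_0^1\sum_{\text{units }u\in\partial_t}\lambda_u(x)\,dt\le\tau,$$
and the integrand is at most $\tau$ for some $t$.

The sets $A_t$ are nested, so there are at most $s$ different sets $\partial_t$. Since $\sum_{K\ge1}2^{-1-2\log K}<1$, at most $2^\tau$ tuples of unit values on a given $\partial_t$ have total code length at most $\tau$. This gives the bound $sn^k2^\tau=M$.

*Step 3: renaming.* Visit the hidden units in order. By Step 2, unit $v$ takes at most $M$ values on $S_v$. Permute its symbols so that these values become $1,2,\dots$ in their original order, and adjust the units that read $v$.

This leaves unchanged the output, the set $S_v$ and all earlier sets. It does not increase $\lambda_v$ on $S_v$, so later sets can only grow. At the end, $K_v\le M$ on $S_v$ for every hidden $v$. Let $g$ equal $h$ on the final $S_{\rm out}$ and $\bot$ elsewhere.

*Step 4: counting.* Restrict the table of each unit $v$ to the inputs that occur on $S_v$. The vector $w$ and the restricted tables of the earlier units determine $S_v$ and the inputs of $v$ there. Given these, the restricted table of $v$ has at most $M^M$ possibilities.

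The restricted tables and $w$ determine $g$. So the class $\mathcal G$ of all functions obtainable in this way has size at most $(2s+1)^sM^{sM}\le M^{2sM}$. ∎

### 3.2 Duality Between Cuts and Routes

The lower bound uses the dual description of the width. A *$k$-bundle* consists of $k$ directed paths from $k$ distinct features to one unit, called its *target*. Its *load* on a hidden unit is the number of its paths that contain that unit in their interior.

**Lemma 7** *Let $k^*$ be the largest $k\le d$ for which some distribution over $k$-bundles has expected load at most $2a_v/b$ on every hidden unit $v$. Then*
$$W(a)/2\le k^*b\le4W(a).$$

**Proof** A single edge out of a feature is a 1-bundle with no load, so $k^*\ge1$.

Put $k=\lceil W(a)/(2b)\rceil\le d$. Suppose that $k\ge2$ and that no such distribution over $k$-bundles exists. By the minimax theorem there are lengths $w$ with $\sum_va_vw_v=1$ under which every $k$-bundle has total length greater than $2/b$. Under the lengths $(kb/2)w$, every $k$-bundle has total length greater than $k$, so no unit has $k$ near features. Thus
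$$\sigma_{k-1}(a)\le kb/2\le(k-1)b.$$
It follows that $W(a)\le2(k-1)b<W(a)$, a contradiction. This proves the first inequality.

For the second, let $k_0$ and $w$ attain $W(a)$. If $k^*<2k_0$, we are done. Otherwise every $k^*$-bundle has at least $k^*/2$ paths of length at least 1. Averaging over the distribution of bundles gives $k^*/2\le2\sigma_{k_0}(a)/b$. ∎

For each $k$, the minimax problem in this proof is a linear program in $w$. A shortest bundle can be found by shortest-path computations, which gives a separation oracle. This justifies Remark 3.

### 3.3 Proofs

**Proof of Theorem 3** If $\sigma_k=\infty$, there is nothing to prove. Otherwise, by Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $g\in\mathcal G$ satisfies $L(g)\le\hat L(g)+\eta$, where $\eta$ is the last term of (3).

The class $\mathcal G$ does not depend on the sample, so we may apply Lemma 6 with $\mu$ equal to the empirical distribution of the features. Then
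$$L(Q)=\mathbb E_hL(h)\le\mathbb E_hL(g)\le\mathbb E_h\hat L(g)+\eta\le\hat L(Q)+\frac{6\sigma_k(\hat I+1)}\tau+\eta .\qquad∎$$

**Proof of Theorem 4** *Upper bound.* Let $k$ attain $W(B/\varepsilon)$, and put $\tau=1+\lceil18\sigma_k(B)/\varepsilon\rceil$. A model within the budgets has $I_v+1\le3B_v/2$. By Lemma 6, applied to the true distribution, some $g\in\mathcal G$ has $L(g)\le L(Q)+\varepsilon/2$.

Empirical risk minimization over $\mathcal G$ has expected excess error at most $\varepsilon/2$ after $O(sM\ln M/\varepsilon^2)$ examples. Since $\log M=\log s+kb+\tau$, the bound follows.

*Lower bound.* Put $a=B/(80\varepsilon)$, and take $k=k^*$ and the distribution over bundles from Lemma 7. Load vectors lie in $\mathbb R^{s-1}$. By Carathéodory's theorem, we may therefore assume that the distribution uses at most $s$ bundles.

Let $n'=\lfloor(n-1)/s\rfloor$. The assumption $n\ge4s^2$ gives $n'\ge\sqrt n$. Within the feature alphabet, reserve a blank symbol and a symbol for each pair $(j,z)$ with $j\le s$ and $z\le n'$.

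With probability $1-8\varepsilon$ all features are blank. Otherwise we draw a bundle $j$, give its features the values $(j,z_1),\dots,(j,z_k)$ with independent uniform $z_i$, and leave the other features blank. Let $T=(j,z_1,\dots,z_k)$ in the second case, and let $T$ be blank in the first.

For any $f$, the label in Lemma 2 is computed by the following deterministic model. Each unit uses the first rule that applies.

1. If it reads a unit whose value is 1, it returns 1.
2. If an input shows index $j$ and it is the target of bundle $j$, it returns $f(T)$.
3. If an input shows index $j$ and it is interior to some paths of bundle $j$, it returns a packet containing $j$ and the values $z_i$ of those paths.
4. Otherwise it returns 0.

The value 1 originates only at the target. By acyclicity it cannot interrupt the paths of the bundle, and by the first rule it reaches the output.

A hidden unit returns 0, 1 or a packet. A packet for $m\ge1$ paths is described by $\log s+m\log n'\le mb$ bits. The entropy of unit $v$ is therefore at most
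$$\log3+8\varepsilon b\cdot\frac{2a_v}{b}=\log3+\frac{B_v}5\le B_v .$$
So the model is within the budgets and has no error.

Apply Lemma 2 with $\alpha=8\varepsilon$ and $\beta=8\varepsilon n^{-k/2}$. For $N\le n^{k/2}/(16\varepsilon)$, the expected error is at least $2\varepsilon$. Thus
$$\log N(\varepsilon)\ge\frac{kb}2+\log\frac1{16\varepsilon}\ge\frac{W(B/\varepsilon)}{320}+\frac15\log\frac1\varepsilon .$$
Finally, $\log s\le b\le W(B/\varepsilon)$. ∎

## 4. Analysis of Trees with Independent Features

The preceding lower bound makes distant features become active together. We now remove that possibility. Let $N_{\rm ind}(\varepsilon)$ be the sample complexity when $X_1,\dots,X_d$ are required to be independent. Their marginals and the conditional law of the label remain arbitrary and unknown.

The *depth* $D$ of a binary tree is the largest number of two-input units on a path. It ranges from $\lceil\log d\rceil$ for a balanced tree to $d-1$ for a chain.

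**Theorem 8** *Fix a common budget $B\ge2$ and an accuracy $\varepsilon\le1/32$, and let $3\le n\le d^{O(1)}$. For all large $d$ and every binary tree with $d$ features and depth $D$,*
$$\Big|\log\log N_{\rm ind}(\varepsilon)-\sqrt{2\log d}\Big|=O(\log D), \tag{4}$$
$$\log N_{\rm ind}(\varepsilon)\ge\sqrt D-2. \tag{5}$$
*Both statements also hold when the budgets constrain only $I(X;C_v)$.*

*Discussion:* Together, (4) and (5) give $\log\log N_{\rm ind}=\Theta(\sqrt{\log d}+\log D)$ for every binary tree. For a balanced tree, the sample complexity exceeds every quasi-polynomial in $d$ but is smaller than $\exp(d^\gamma)$ for every $\gamma>0$. The last sentence of the theorem covers the quantity used by the information bottleneck method.

The rate has a simple source. A message of $2^j$ bits can be sent with probability about $2^{-j}$. Two independent messages of this size meet with probability about $2^{-2j}$. It takes about $2^j$ such meetings, and hence $j$ further levels, before messages of twice the size are as frequent as the budget allows. Reaching size $2^J$ therefore takes about $J^2/2$ levels. The upper bound shows that no model does substantially better.

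### 4.1 Tails of the Information Density

Let $X_v$ be the features below $v$. Put
$$r_v=\frac{P(C_v\mid X_v)}{P(C_v)},\qquad\rho_v=\log(1+r_v).$$
For the upper bound we assume only $I(X_v;C_v)\le B$, which follows from $I_v(Q)\le B$ by data processing. As in (2), this gives $\mathbb E\rho_v\le B+1$. The next lemma turns these first moments into much stronger tail bounds.

**Lemma 9** *Let the features be independent, and put $\kappa=1/(b+1+(B+1)D)$. For every integer $j\ge1$,*
$$\sum_{v\ \rm hidden}P\big(\kappa\rho_v>2^{j+1}\big)\le e^2dD\,2^{-j(j+1)/2}.$$

**Proof** Define $\Phi(z)=\sum_{i\ge1}2^{-i(i+1)/2}z^i$ for $z\ge0$. For $i\ge2$ we have
$$(y+z)^i-y^i-z^i\le2^i(y^{i-1}z+yz^{i-1}).$$
The coefficient of $z^i$ in $\Phi$, multiplied by $2^i$, is the coefficient of $z^{i-1}$. Hence
$$\Phi(y+z)\le(1+z)\Phi(y)+(1+y)\Phi(z). \tag{6}$$

Put $m_v=\mathbb E\Phi(\kappa\rho_v)$. For $i\ge1$, the second derivative of $r\ln^i(1+r)$ is at least $i\ln^{i-1}(1+r)(2+r)/(1+r)^2\ge0$. So $\psi(r)=r\Phi(\kappa\log(1+r))$ is convex. The number $m_v$ is the expectation of $\psi(r_v)$ under the product of the marginals of $X_v$ and $C_v$. It therefore obeys the data processing inequality for $f$-divergences.

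Let $v$ have inputs $u$ and $u'$. The pairs $(X_u,C_u)$ and $(X_{u'},C_{u'})$ are independent, so the likelihood ratio for $X_v$ and $(C_u,C_{u'})$ is $r_ur_{u'}$. Also $\log(1+r_ur_{u'})\le\rho_u+\rho_{u'}$. Data processing, (6) and independence give
$$m_v\le\mathbb E\Phi(\kappa\rho_u+\kappa\rho_{u'})\le\big(1+\kappa(B+1)\big)(m_u+m_{u'}).$$

At a leaf, $\mathbb Er_v=\sum_{x,c}P(c\mid x)P(x\mid c)\le n$. Since $\Phi(z)\le e^z$ and $\kappa\le\ln2$, Jensen's inequality gives $m_v\le(1+n)^{\kappa/\ln2}\le e$.

We have $(1+\kappa(B+1))^D\le e$. Hence every $m_v$ is at most $e^2$ times the number of features below $v$, and $\sum_vm_v\le e^2dD$. Finally, $\Phi(2^{j+1})\ge2^{j(j+1)/2}$, and Markov's inequality completes the proof. ∎

### 4.2 Proof of the Upper Bound

Put
$$j=\Big\lceil\sqrt{2\log(128dD/\varepsilon^2)}\Big\rceil,\qquad\tau=2^{j+1}/\kappa,\qquad R=\lceil32d\,2^\tau/\varepsilon^2\rceil.$$
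By Lemma 9, $\sum_vP(\rho_v>\tau)\le\varepsilon^2/16$. Let $F(x)$ be the probability that $Q$ outputs 1 at $x$. We approximate $F$ in $L^2(p)$ by a tree tensor network of rank $R$.

*One cut.* For a hidden unit $v$, write
$$F(x)=\mathbb E_{c\sim P(C_v)}\big[r_v(x_v,c)\,G_v(c,x_{-v})\big],$$
where $G_v\in[0,1]$ is the probability of output 1 given $C_v=c$ and the remaining features $x_{-v}$.

Deleting the terms with $\rho_v>\tau$ removes a function with values in $[0,1]$ and mean at most $P(\rho_v>\tau)$. Its squared norm is at most the same quantity. The remaining integrand has second moment at most $2^\tau$ over independent $x$ and $c$. Averaging $R$ independent draws of $c$ therefore approximates its mean with expected squared error at most $2^\tau/R$.

Thus $F$ is within squared distance
$$e_v=2P(\rho_v>\tau)+2^{\tau+1}/R$$
of a sum of $R$ products of a function of $x_v$ and a function of $x_{-v}$. By independence, $L^2(p)$ is the tensor product of the two corresponding spaces. Let $\Pi_v$ project the first factor onto the span of these $R$ functions of $x_v$. Then $\|F-\Pi_vF\|^2\le e_v$.

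*All cuts.* We use the hierarchical truncation argument of Grasedyck (2010). Apply the projections to $F$ one at a time, each unit before the units below it, and call the result $\tilde F$. Every orthogonal projection satisfies $\|F-\Pi A\|^2\le\|F-\Pi F\|^2+\|F-A\|^2$. There are fewer than $2d$ hidden units, so
$$\|F-\tilde F\|^2\le\sum_ve_v\le\varepsilon^2/4 .$$

A projection applied after $\Pi_v$ acts entirely on $x_v$ or entirely on $x_{-v}$, so it cannot increase the rank across that cut. Hence the space $V_v$ spanned by the functions $\tilde F(\cdot,x_{-v})$ has dimension at most $R$. If $v$ has inputs $u,u'$, then $V_v\subseteq V_u\otimes V_{u'}$.

Choose bases of these spaces. Each leaf basis is specified by at most $nR$ numbers, and each inclusion by at most $R^3$. On the support of $p$, the value $\tilde F(x)$ is then a polynomial of degree at most $2d-1$ in at most $d(nR+R^3)$ real parameters. The form of this polynomial depends only on the tree and on $x$.

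*Learning.* For $\theta$ uniform in $[0,1]$, the classifier $\mathbf 1[\tilde F>\theta]$ has expected error at most $L(Q)+\mathbb E|F-\tilde F|\le L(Q)+\varepsilon/2$. Some fixed $\theta$ does as well.

Classifiers given by the sign of a polynomial of degree at most $2d$ in $P$ real parameters have VC dimension $O(P\log d)$ (Warren, 1968; Goldberg and Jerrum, 1995). Empirical risk minimization over these classifiers therefore gives $\log N_{\rm ind}=O(\tau)$. Since $b=O(\log d)=O(D)$, we have $\log\tau=\sqrt{2\log d}+O(\log D)$. ∎

### 4.3 Proofs of the Lower Bounds

Both constructions are deterministic, so $I(X;C_v)$ and $I_v(Q)$ both equal the entropy of $C_v$. Unused units are constant. We write $h_2$ for the binary entropy.

**Proof of the lower bound in (4)** Let each feature be blank with probability $7/8$ and a uniform bit otherwise.

A *source of level $j$* is a model on a subtree in which every unit has entropy at most 2, and whose root emits either a blank or the bits of $2^j$ distinct features. Whether it emits, and which features it uses, must depend only on the pattern of blanks. The emitted string is then uniform.

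Put $d_0=1$ and $d_{j+1}=2^{j+6}(D+1)d_j$. We show that every subtree with at least $d_j$ features carries a source of level $j$. Its emission probability $p_j$ will depend only on $j$ and will lie in $[2^{-j-4},2^{-j-3}]$. For $j=0$, forward a single feature.

For the inductive step, consider a subtree with at least $d_{j+1}$ features. Call a unit *heavy* if it has at least $d_j$ features below it, and let $q$ be the number of minimal heavy units. There are at most $q(D+1)$ heavy units. Each has at most two inputs that are not heavy, so the subtree has at most $2q(D+1)d_j$ features. Hence $q\ge2^{j+5}$, and we obtain this many sources of level $j$ on disjoint subtrees.

Let $m$ be the least integer for which
$$p_{j+1}:=1-(1-p_j^2)^m\ge2^{-j-5}.$$
Then $m\le2^{j+4}$, because $2^{j+4}p_j^2\ge2^{-j-4}$ and $1-e^{-y}\ge y/2$ on $[0,1]$. By minimality, $p_{j+1}\le2^{-j-5}+p_j^2\le2^{-j-4}$.

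Take $2m$ of the sources and pair them going up the tree, joining two unpaired sources whenever they meet. Each unit above the sources sends two fields:

- The first carries the message of the unpaired source below it, if there is one.
- The second carries the concatenated strings of the first pair below it, in a fixed order, in which both sources emit.

Each field contains $2^i$ bits with probability at most $2^{-i-3}$, where $i$ is $j$ or $j+1$, and is blank otherwise. Its entropy is at most $h_2(1/8)+1/8<1$. At the root no source remains unpaired, so we have a source of level $j+1$.

Now suppose that $d\ge d_{J+1}$. The tree contains $2^{J+5}$ disjoint sources of level $J$, and with probability at least $1-e^{-2}$ one of them emits. Let $T$ be the first emitted string.

For any $f$, let the root of each source send $f$ of its string in place of the string. The units above forward the first non-blank value, using at most $\log3$ bits, and the output replaces a blank by 0. Lemma 2 with $\beta=2^{-2^J}$ gives $\log N_{\rm ind}\ge2^J-1$.

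With $y=6+\log(D+1)$ we have $\log d_{J+1}\le(J+1+y)^2/2$. We may therefore take $J=\lfloor\sqrt{2\log d}-y\rfloor-1$ whenever this is positive. When it is not, $\sqrt{2\log d}=O(\log D)$ and the required bound follows from (5). ∎

**Proof of (5)** Take a path with $D$ two-input units, and forward one feature from each subtree that joins it. Put $m=\lfloor\sqrt D\rfloor-1$, and form $m$ consecutive segments of $m+1$ such features. The first feature of a segment is a trigger that fires with probability $1/(8m)$. The others are uniform bits.

Let $T$ be the string of the first triggered segment. The path accumulates this string, applies $f$ at the end of the segment, and forwards the answer.

A unit on the path is non-blank with probability at most $1/8$, and holds a partial string with probability at most $1/(8m)$. Its entropy is at most $h_2(1/8)+(\log3)/8+1/8<1$. Apply Lemma 2 with $\alpha=1-e^{-1/8}$ and $\beta=2^{-m}/8$. For $N\le2^m$, the expected error exceeds $1/32$. ∎

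*Remark:* The tree structure is essential in Theorem 8. Take $2^j$ uniform data bits and $j$ uniform selector bits. For each $i\le j$, each dyadic block of $2^i$ data bits and each string of length $i$, create a unit that emits the block when the first $i$ selector bits equal that string. This unit needs three inputs and has entropy at most 2. Exactly one unit of the last layer holds all the data and can apply any function to it. So for $d$ independent features, $O(d\log d)$ units with two bits each can require $2^{\Omega(d)}$ examples.

## 5. Related Work on Information and Generalization

The closest earlier result is the bound for tree-shaped models of Seldin and Tishby (2010, Section 7). It is polynomial in the numbers of clusters and is much stronger than (3) when those numbers are small. Our lower bounds show that its polynomial dependence on $d$ cannot survive their removal.

The information bottleneck was introduced by Tishby et al. (1999). Shamir et al. (2010) gave finite-sample guarantees that depend on the alphabet of the representation. For a single fixed representation, Hafez-Kolahi et al. (2020) showed that the sample complexity is exponential in the entropy divided by $\varepsilon$. Their result already exhibits the effect of rare long messages.

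Saxe et al. (2018) and Amjad and Geiger (2020) questioned whether compression explains generalization. For learned encoders, Kawaguchi et al. (2023) add a term for the information that the encoder holds about the sample, and Sefidgaran et al. (2023) use the description length of the latent variables of a whole data set. He and Goldfeld (2024) give layerwise bounds that depend on the learning algorithm. Theorem 3 instead holds uniformly over models, and uses the architecture to limit what the encoders can memorize.

Several of our tools are known. Lemma 1 belongs to the theory of channel simulation (Harsha et al., 2010; Li and El Gamal, 2018), and (1) is a form of the Poisson matching bound of Li and Anantharam (2021). Removing a few wires so that each node sees few inputs goes back to Valiant (1977), and our fractional lengths resemble the spreading metrics of Even et al. (2000). Section 4.2 combines Maurey's sampling argument with hierarchical truncation, and Khavari and Rabusseau (2021) previously applied Warren's bound to tensor networks.

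There are also two analogies outside learning. Schuch et al. (2008) showed that bounded von Neumann entropy does not imply efficient approximation by matrix product states. Growth that is exponential in the square root of the height occurs in the min-plus tree studied by Auffinger and Cable (2017).

## 6. Discussion and Future Work

Mutual information is an average, and a large model has many places in which to spend it rarely. The information width measures how much can be gained in this way. On a binary tree with dependent features, the gain is the same for every shape. With independent features, a balanced tree limits it far more than a chain does.

The proofs also indicate which penalty restores polynomial sample complexity. Suppose that units have at most two inputs, and that the likelihood ratio in (1) satisfies $\mathbb Er^\gamma\le2^{\gamma B}$ for a fixed $\gamma\in(0,1]$. This is a budget on Rényi information of order $1+\gamma$. By (1), $\mathbb EK_v^\gamma\le1+2^{\gamma B}$. Keeping $\lceil(2s(1+2^{\gamma B})/\varepsilon)^{1/\gamma}\rceil$ symbols per unit then changes the error by at most $\varepsilon/2$, so the sample complexity is polynomial in $s$, $n$, $2^B$ and $1/\varepsilon$.

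Two questions remain open. We do not know whether the lower bound of Theorem 4 holds for every architecture when the feature alphabet is small. We also do not know the sample complexity of trees with dependent features when only $I(X;C_v)$ is constrained. On general graphs that weaker constraint can be empty: one branch may carry random keys and another the encrypted features, so that every hidden unit is independent of $X$ while the output recovers it.

## Appendix A. Proof of Corollary 5

Every price equals the constant $a=B/\varepsilon\ge1$, and $b=\Theta(\log s)$. By Theorem 4 it suffices to estimate $W$.

*Flat architecture.* A feature is near the output unless its own unit has length at least 1. Thus $\sigma_k=a(d-k)$, and $d\le W\le b+ad$.

*Binary trees.* Fix $t\ge1$ and go up the tree. Mark a unit whenever more than $t$ features reach it without passing through a marked unit. Each marked unit receives more than $t$ and at most $2t$ features, along paths disjoint from those of the other marked units. At most $t$ features are left over.

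For $k\ge2$, take $t=k/2$ and give length 1 to the marked hidden units. These lengths are $k$-admissible, so $\sigma_k\le2ad/k$.

For the lower bound, take $t=k$. There are at least $(d-k)/(2k)$ marked units. Any $k$-admissible lengths must total at least 1 on the paths into each of them, so $\sigma_k\ge a(d-k)/(2k)$. Minimizing over $k$ gives $W=\Theta(\sqrt{db})$.

*Two inputs per unit.* Give every hidden unit length $1/j$, where $j=\lceil(\log s)/2\rceil$. A path of length less than 1 has at most $j$ edges, so each unit has at most $2^j$ near features. Hence
$$W\le2^jb+as/j=O(s/\log s).$$

For the lower bound, take a butterfly network with $m=2^j$ features and $j$ layers of $m$ units, followed by a binary tree to the output. It has $(j+1)m-1$ units, so we may take $m=\Theta(s/\log s)$.

There is a unique path from each feature to each unit of layer $j$. Each unit is interior to at most $m$ of these $m^2$ paths. If $k\le m/2$, then at least half of the paths have length at least 1 under any $k$-admissible $w$, so $\sum_vw_v\ge m/2$. If $k>m/2$, then $kb>m/2$. In both cases $W\ge m/2$. ∎
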